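# Identified but Not Estimable: Sharp Limits of Data-Driven Covariate Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a pre-treatment assumption, two conditional independence rules can certify an adjustment set or certify that a treatment has no effect. Garcez Vicente, van Seeventer and Salehkaleybar recently showed that these rules are sound and complete in nonparametric models with latent variables and cycles. Their guarantee takes the independences as given. We determine how much of it survives when only a sample is available.

Consider a binary treatment, an outcome in $[0,1]$ and $n\ge2$ covariates. Assume faithfulness, overlap, and that one of the rules applies. We construct a list of $n-1$ estimates whose distance to the true effect always tends to zero. For any shorter length $\ell$, the best asymptotic error guarantee is exactly $1/(2\ell)$, which can be attained without looking at the covariates. In particular, a consistent estimator exists for two covariates and does not exist for three. Lipschitz structural functions remove the obstruction in acyclic models and under feedback of gain below one. At gain one it returns in full, even for infinitely differentiable structural functions.

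## 1 Introduction

Covariate adjustment is the most common way to estimate a causal effect from observational data. It requires knowing which covariates to adjust for, since omitting a confounder and including a collider can both introduce bias. When the causal graph is unknown, one would like the data to make this choice.

Entner, Hoyer and Spirtes [2] gave two rules, R1 and R2, that make the choice from conditional independence (CI) relations. Li et al. [3] restricted the search to Markov blankets. Garcez Vicente et al. [1] proved that the local rules remain sound and complete when the covariates form feedback loops. They conclude that the effect can then be estimated with any consistent estimator, whether or not the system has cycles.

Both steps of this procedure are justified separately. Given the true CI relations, the rules return a correct answer. Given a valid adjustment set, nearest-neighbor regression estimates the effect consistently, with no smoothness assumption. We ask whether the theorem of [1] can be improved to a guarantee for the two steps together, or for any other method that starts from a sample. We require only convergence in each fixed model, at an arbitrarily slow rate.

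To see the difficulty, consider a study that records age $V$ and two binary indicators $W_1,W_2$. In one model, the treatment has no effect and $W_1$ is a collider, and R2 detects this. In another, $W_1$ is a confounder and the effect is large, and R1 detects this through an influence of $W_2$ on the treatment. That influence may be confined to an arbitrarily narrow age range. Meanwhile, rapid variation with age lets the first model imitate it. Each further indicator adds one more competing explanation.

Our main contributions, for $n$ covariates, are:

(i) We give an algorithm that returns at most $n-1$ candidate answers, one of which is correct with probability tending to one (Theorem 5.2).

(ii) We prove that with $\ell<n-1$ candidates, no procedure has a better error guarantee than an evenly spaced grid over Manski's bounds [4]. We also determine the best probability of success, which is $\ell/(n-1)$ (Theorem 6.7).

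(iii) We show that for Lipschitz models, estimation is not cycle-agnostic. One candidate suffices when the feedback gain is below one, and $n-1$ are needed when gain one is allowed (Theorem 7.1).

## 2 Preliminaries and problem formulation

We work in the setting of [1]. A structural causal model (SCM) has independent noises and a directed graph $G$, which may contain cycles and latent endogenous variables. It is *simple* if every subsystem of its equations has a unique solution [5]. In a simple SCM, $\sigma$-separation implies conditional independence [5, 6]. In acyclic graphs, $\sigma$-separation is d-separation.

The observed variables are $\mathbf O=\mathbf C\cup\{X,Y\}$. Here $X\in\{0,1\}$ is the treatment, $Y\in[0,1]$ is the outcome, and $\mathbf C$ consists of $n\ge2$ real-valued covariates. The causal effect and the adjusted effect for $\mathbf Z\subseteq\mathbf C$ are
$$\tau=E[Y\mid do(X=1)]-E[Y\mid do(X=0)],$$
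$$\psi(\mathbf Z)=E\big[E[Y\mid X=1,\mathbf Z]-E[Y\mid X=0,\mathbf Z]\big].$$

**Def. 2.1 (The rules).** Let $W\in\mathbf C$ and $\mathbf Z\subseteq\mathbf C$, with $W\notin\mathbf Z$ whenever $W$ is used.

- R1 applies if $W\not\perp Y\mid\mathbf Z$ and $W\perp Y\mid\mathbf Z\cup\{X\}$.
- R2 applies if $X\perp Y\mid\mathbf Z$, or if $W\not\perp X\mid\mathbf Z$ and $W\perp Y\mid\mathbf Z$.

The *local* rules of [1, 3] also require $W$ to lie in the Markov blanket of $X$, and $\mathbf Z$ in that of $Y$.

Let $\mathcal C_n$ be the class of simple SCMs that satisfy the following assumptions.

(i) *Pre-treatment:* $Y$ has no children, and $X$ has no child other than possibly $Y$.

(ii) *Faithfulness:* every CI relation among $\mathbf O$ is a $\sigma$-separation in $G$.

(iii) *Overlap:* $\eta\le P(X=1\mid\mathbf C)\le1-\eta$ for some $\eta>0$, which may depend on the model.

(iv) *Identification:* R1 or R2 applies.

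Assumptions (i) and (ii) are those of [1]. Assumptions (iii) and (iv) only make estimation easier. All our results also hold if (iv) refers to the local rules.

We use two known facts.

**(F1)** For every $\mathbf O'\subseteq\mathbf O$ containing $X$ and $Y$, the CI relations among $\mathbf O'$ are the m-separations of a maximal ancestral graph (MAG) with directed and bidirected edges. It is obtained by acyclifying $G$ [7, Proposition 2] and marginalizing [8]. By (i), every edge at $Y$ has an arrowhead at $Y$, and every edge between a covariate and $X$ has an arrowhead at $X$. An edge between $X$ and $Y$ is $X\to Y$ if $G$ contains that edge, and $X\leftrightarrow Y$ otherwise.

**(F2)** If R1 applies with $\mathbf Z$, then $G$ contains $X\to Y$ and $\tau=\psi(\mathbf Z)$. If R2 applies, then $G$ does not contain $X\to Y$, so $\tau=0$. This is proved in [2] for acyclic models. The transfer to simple SCMs in [1, Theorem 6.2] does not depend on the blanket restriction.

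**Def. 2.2 (List estimation).** An *$\ell$-list procedure* maps $N$ independent observations of $\mathbf O$ to a set $\Lambda_N$ of at most $\ell$ real numbers. It may be any measurable, possibly randomized, map. It is *$\varepsilon$-accurate* if, in every model of $\mathcal C_n$,
$$P\big(\operatorname{dist}(\tau,\Lambda_N)\le\varepsilon\big)\to1\qquad(N\to\infty).$$
We write $\varepsilon^*(n,\ell)$ for the infimum of the $\varepsilon$ for which an $\varepsilon$-accurate $\ell$-list procedure exists.

A consistent estimator is a $1$-list procedure that is $\varepsilon$-accurate for every $\varepsilon>0$.

## 3 Related works

**Covariate selection.** The soundness and completeness theorems of [1, 2, 3] concern the true CI relations. So does the method of Liu et al. [9], which drops the pre-treatment assumption in acyclic models. Our results do not contradict these theorems. Our graphical arguments adapt the standard analysis of discriminating paths and visible edges [10].

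**Limits of causal discovery.** Robins et al. [11] showed that faithfulness does not yield uniform consistency. Kelly and Mayo-Wilson [12] showed that consistent methods can be forced to reverse their conclusions repeatedly. We borrow their idea of nested models in which each step uses a fresh variable. In their Gaussian and discrete settings, pointwise consistent methods exist.

**Hardness of CI testing.** Shah and Peters [13] showed that a CI test with uniform level has no power, by hiding dependence in the fine structure of the conditioning variable. We use this idea in the collision form of Kim et al. [14].

The closest results to ours are two recent pointwise impossibility theorems. Boeken et al. [15] used Baire category to exclude consistent finite-precision CI tests. Sutherland [16] showed that a CI test cannot have pointwise asymptotic level while being consistent against every alternative.

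These theorems concern a single CI statement, and they do not settle our question. An estimator in $\mathcal C_n$ may exploit faithfulness and the promise (iv), and it need not decide any given statement. Indeed, we show that a consistent estimator exists for $n=2$. To our knowledge, the exact list size, the exact error and the threshold in the feedback gain are new.

**Learning in the limit.** Lemma 6.5 is a statistical form of the locking argument of Blum and Blum [17]. Nested diagonalization against lists appears in language identification [18]. The positive part of Theorem 7.1 follows the topological approach of Dembo and Peres [19].

## 4 Witnesses

Call $\mathbf S\subseteq\mathbf O\setminus\{A,Y\}$ a *separator of $A$* if $A\perp Y\mid\mathbf S$, and call $A$ *separable* if it has one. The rules combine an independence with a dependence. The first lemma shows that, for a suitable witness $W$, the dependence need not be checked.

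**Lemma 4.1 (Decisive witness).** *Consider a model in $\mathcal C_n$ in which $X$ is not separable. There is a separable covariate $W$ with the following property. If $G$ contains $X\to Y$, then every separator of $W$ contains $X$. Otherwise, no separator of $W$ contains $X$.*

The proofs of all lemmas and theorems are in Appendix A. The next lemma describes the models in which almost every variable is separable.

**Lemma 4.2 (Outcome with one neighbor).** *Suppose that $Y$ has no neighbor other than possibly $B$ in the MAG over $\mathbf O'$. Then one of the following holds.*

*(a) $Y\perp\mathbf O'\setminus\{B,Y\}\mid B$.*

*(b) Some $A\in\mathbf O'\setminus\{B,Y\}$ satisfies $A\perp Y$ and $A\not\perp B$, and no separator of $A$ within $\mathbf O'$ contains a variable that is marginally dependent on $Y$.*

## 5 Algorithm

The amount of conditional dependence can be estimated without smoothness assumptions. We use a variant of the coefficient of Azadkia and Chatterjee [20]. Let $y_1,y_2,\dots$ enumerate the rationals in $[0,1]$, and put
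$$D(A,\mathbf S)=\sum_{i\ge1}2^{-i}\,E\Big[\big(P(Y\le y_i\mid A,\mathbf S)-P(Y\le y_i\mid\mathbf S)\big)^2\Big].$$
Then $D(A,\mathbf S)=0$ if and only if $\mathbf S$ is a separator of $A$.

**Lemma 5.1 (Estimable quantities).** *In $\mathcal C_n$ there are consistent estimators $\hat D(A,\mathbf S)$ and $\hat\psi(\mathbf Z)$. There are also consistent tests of all instances of R1 and R2 with $\mathbf Z=\emptyset$.*

These estimators may converge arbitrarily slowly, so the algorithm compares the values $\hat D$ only with one another. An *answer* is either a set $\mathbf Z$, with value $\psi(\mathbf Z)$, or the symbol `null`, with value $0$. It is *correct* if its value is $\tau$.

**Algorithm 1 (List selection).**

1. Test R1 and R2 with $\mathbf Z=\emptyset$. If R1 is accepted, return the answer $\mathbf Z=\emptyset$. Otherwise, if R2 is accepted, return `null`.
2. For each $A\in\mathbf C\cup\{X\}$, let $\mathbf S_A$ minimize $\hat D(A,\mathbf S)$ over $\mathbf S\subseteq\mathbf O\setminus\{A,Y\}$. Let $s_A$ be the minimum.
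3. Order the covariates so that $s_{C_1}\le\dots\le s_{C_n}$. Put $\alpha(C_i)=\mathbf S_{C_i}\setminus\{X\}$ if $X\in\mathbf S_{C_i}$, and let $\alpha(C_i)$ be `null` otherwise.
4. Return $\alpha(C_1),\dots,\alpha(C_{n-2})$ and one more answer. The last answer is $\alpha(C_{n-1})$ if
$$s_X>s_{C_{n-1}}\quad\text{and}\quad C_n\in\mathbf S_{C_1}\cup\dots\cup\mathbf S_{C_{n-1}},$$
and it is `null` otherwise.

Lemma 4.1 alone would give $n+1$ candidates: one per covariate, and `null`. Steps 1 and 4 save two of them by means of Lemma 4.2.

**Theorem 5.2 ($n-1$ candidates suffice).** *In every model of $\mathcal C_n$, cyclic or not, the output of Algorithm 1 contains a correct answer with probability tending to one. Replacing each answer by its estimated value gives an $(n-1)$-list procedure that is $\varepsilon$-accurate for every $\varepsilon>0$.*

## 6 Lower bound

Let $n\ge3$ and $m=n-1$. The covariates are a uniform variable $V\in[0,1]$ and bits $W_1,\dots,W_m$. The outcome is also a bit. Put $d=m+2$, and let $\Omega=\{0,1\}^d$ be the set of values of $(X,Y,W_1,\dots,W_m)$.

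A *curve* $q$ assigns a law $q(v)$ on $\Omega$ to each $v\in[0,1]$. It defines an observed distribution $P_q$, in which $q(v)$ is the conditional law given $V=v$. We write $E_q$ for expectation under independent sampling from $P_q$.

### 6.1 Nested models

**Def. 6.1 (Stages).** For $1\le j\le m$, let $\mathcal P_j$ be the set of strictly positive laws on $\Omega$ such that

1. $X\perp Y$ if $j=1$, and $W_j\perp Y\mid X,W_{j-1}$ if $j\ge2$;
2. $W_i\perp(X,Y,W_1,\dots,W_{i-2})\mid W_{i-1}$ for all $i>j$.

Condition 2 for $i=j+1$ implies condition 1 of the next stage. Hence $\mathcal P_1\subseteq\dots\subseteq\mathcal P_m$.

To parametrize $\mathcal P_j$, order the bits as $X,Y,W_1,\dots,W_m$ if $j=1$, and as
$$W_{j-1},\ W_j,\ X,\ Y,\ W_{j-2},\dots,W_1,\ W_{j+1},\dots,W_m$$
if $j\ge2$. Give each bit a *context*:

- The context of $Y$ is empty if $j=1$, and is $(X,W_{j-1})$ if $j\ge2$.
- The context of $W_i$ is $W_{i-1}$ if $i>j$.
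- The context of any other bit consists of all its predecessors.

By the chain rule, $\mathcal P_j$ is freely parametrized by the probabilities $\theta_{B,c}\in(0,1)$ that bit $B$ equals one when its context has value $c$.

**Def. 6.2 (Model of a curve).** Let $q$ be a continuous curve in $\mathcal P_j$, with parameters $\theta_{B,c}(v)$. The SCM $\mathcal M_j(q)$ uses independent noises as follows.

1. For $B\in\{X,Y\}$ and each context value $c$, draw a latent bit $L_{B,c}$ with success probability $\theta_{B,c}(V)$. Set $B=L_{B,c}$, where $c$ is the actual value of its context.
2. Draw $W_i$ with success probability $\theta_{W_i,c}(V)$, where $c$ is the actual value of its context. If this context contains $X$ and $Y$, the equation for $W_i$ does not take them as arguments. It takes all the latent bits instead and recomputes the two values.

The graph $G_j$ of this SCM is acyclic and does not depend on $q$. For $j\ge2$, the bit $W_{j-1}$ is a confounder, $W_j$ is a witness, and $W_1,\dots,W_{j-2}$ are colliders between latent causes of $X$ and $Y$.

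For a positive law $p$ on $\Omega$, put $\psi_1(p)=0$. For $j\ge2$, let $\psi_j(p)$ be the effect adjusted for $W_{j-1}$ under $p$.

**Lemma 6.1 (Validity of the models).** *The model $\mathcal M_j(q)$ satisfies (i) and (iii), has observed law $P_q$, and has effect $\int_0^1\psi_j(q(v))\,dv$. If it satisfies (ii), then a local rule applies, so it belongs to $\mathcal C_n$.*

One law can receive very different effects from the different stages.

**Lemma 6.2 (Prescribed effects).** *Let $2\le k\le m$, $a_1=0$ and $1>a_2>\dots>a_k>0$. There is $p^*\in\mathcal P_1$ with $\psi_j(p^*)=a_j$ for all $j\le k$.*

### 6.2 Locking an answer

Let $u$ be the uniform law on $\Omega$. For $0\le r\le1/4$, let $Q_j(r)$ consist of the laws in $\mathcal P_j$ whose parameters all lie in $[\frac12-r,\frac12+r]$.

For $\omega\in\Omega$, let $\rho_{\omega,r}$ be the product law in which each bit agrees with $\omega$ with probability $\frac12+r$. It belongs to $Q_j(r)$ for every $j$. Let $\Sigma(r)$ be the convex hull of these $2^d$ laws.

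**Lemma 6.3 (Mixtures of product laws).** *For $0<r\le1/4$, the set $\Sigma(r)$ is a full-dimensional simplex, and the mixture weights of a law $p$ depend continuously on $(p,r)$. If $s\le r^d/2$, then $Q_j(s)\subseteq\Sigma(r)$ for every $j$.*

Accordingly, set
$$r_1(v)=(1-v)/4,\qquad r_{j+1}(v)=r_j(v)^d/2 .$$

**Def. 6.3 (Prefixes and extensions).** A *prefix in $\mathcal P_j$* is a pair $(q,t)$, where $t<1$ and $q$ is a continuous curve in $\mathcal P_j$ that equals $u$ on $[t,1]$. Let $\operatorname{Ext}_j(q,t)$ be the set of continuous curves $q'$ such that
$$q'=q\ \text{ on }[0,t],\qquad q'(v)\in Q_j(r_j(v))\ \text{ for }v\ge t .$$
A *$j$-extension* of $(q,t)$ is a prefix $(q',t')$ with $t'\ge t$ and $q'\in\operatorname{Ext}_j(q,t)$. In that case $\operatorname{Ext}_j(q',t')\subseteq\operatorname{Ext}_j(q,t)$.

**Lemma 6.4 (Faithful extension).** *Every prefix in $\mathcal P_j$ has a $j$-extension $(q',t')$ such that $\mathcal M_j(p)\in\mathcal C_n$ for all $p\in\operatorname{Ext}_j(q',t')$.*

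The next lemma is the main step. Suppose a procedure reports some answer on all stage-$j$ continuations of a prefix. After a suitable extension, it must keep reporting that answer on continuations from all later stages.

**Lemma 6.5 (Locking).** *Let $(q,t)$ be a prefix in $\mathcal P_j$, and let $\varphi_N$ be measurable $[0,1]$-valued functions of $N$ observations. Suppose that $\liminf_N E_p\varphi_N>\beta$ for every $p\in\operatorname{Ext}_j(q,t)$. Then there is a $j$-extension $(q',t')$ such that the same inequality holds for every continuous curve $p$ with*
$$p=q'\ \text{ on }[0,t'],\qquad p(v)\in\Sigma(r_j(v))\ \text{ for }t'\le v<1 .$$

Each stage therefore occupies one place on the list permanently, and a short list runs out of places.

**Theorem 6.6 (Lower bound).** *Let $1\le\ell<k\le n-1$ and $0<\varepsilon<\frac1{2(k-1)}$. For every $\ell$-list procedure there is an acyclic model $\mathcal M_j(q)\in\mathcal C_n$ in which*
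$$\liminf_{N\to\infty}P\big(\operatorname{dist}(\tau,\Lambda_N)\le\varepsilon\big)\le\frac{\ell}{k}.$$

Together with Theorem 5.2, this gives our main result.

**Theorem 6.7 (Exact limits).** *For all $n\ge2$ and $\ell\ge1$,*
$$\varepsilon^*(n,\ell)=\begin{cases}0,&\ell\ge n-1,\\[2pt] \dfrac1{2\ell},&\ell<n-1.\end{cases}$$
*The second value is attained by a procedure that uses only $X$ and $Y$. Moreover,*
$$\max_{\ell\text{-list procedures}}\ \inf_{\mathcal M\in\mathcal C_n,\ \varepsilon>0}\ \liminf_{N\to\infty}P\big(\operatorname{dist}(\tau,\Lambda_N)\le\varepsilon\big)=\min\Big\{1,\frac{\ell}{n-1}\Big\}.$$

Thus, with three or more covariates, no point estimator has a better asymptotic error guarantee than the midpoint of Manski's interval. This holds although the effect is identified in every model of the class.

**Remark 1.** Knowing the true Markov blankets saves at most one candidate. Add a bit $W_0$ at the end of every ordering, with all other bits as its context. Conditioning on $W_0$ opens a path between any two other observed variables. Hence the blankets of $X$ and $Y$ contain all other observed variables at every stage, and reveal nothing. The proof of Theorem 6.6 is unchanged, with $k\le n-2$.

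## 7 Feedback

The curves in Section 6 are continuous but may oscillate rapidly. A natural remedy is to assume that the structural functions are regular. Whether this works depends on the feedback.

**Def. 7.1 (Lipschitz SCM and gain).** An SCM is *Lipschitz* if its noises $U_i$ are uniform on $[0,1]$ and each endogenous variable is of one of two kinds:

1. it takes values in $[0,1]$ and equals $f_i(\mathrm{Pa}_i,U_i)$, with $f_i$ Lipschitz;
2. it is binary, lies on no cycle, and equals $\mathbf 1\{U_i\le g_i(\mathrm{Pa}_i)\}$, with $g_i$ Lipschitz and $[0,1]$-valued.

Its *gain* is the least $\kappa$ such that the structural map of each strongly connected component is $\kappa$-Lipschitz in that component's own variables. This is measured in the maximum norm, for all values of the other arguments.

Acyclic models have gain zero. Gain below one is a contraction condition of the kind imposed in the nonlinear experiments of [1].

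**Theorem 7.1 (Threshold at gain one).**

*(a) For every $n\ge2$, one estimator is consistent in all Lipschitz models of $\mathcal C_n$ with gain below one. It needs no further knowledge of the gain, the Lipschitz constants or the number of latent variables.*

*(b) Theorem 6.7 remains true when $\mathcal C_n$ is restricted to Lipschitz models with gain at most one, even if all $f_i$ and $g_i$ are restrictions of $C^\infty$ functions.*

A contraction passes regularity from the equations to their solution. A smooth loop of gain one can have any continuous function of its input as its unique equilibrium.

## 8 Conclusion

We determined how far the soundness and completeness of data-driven covariate selection carry over to estimation from samples. Under the assumptions of [1], together with overlap and identification, the effect can be narrowed down to $n-1$ candidates. With fewer candidates, the covariates do not improve the worst-case error at all. Regular structural functions restore consistency in acyclic and contractive models, but not in all simple SCMs.

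The lower bounds are worst-case statements, and the failure occurs along an infinite sequence of sample sizes in one fixed model. They do not apply to linear Gaussian or finite-state models. Algorithm 1 examines exponentially many sets, as the rules do. Two questions remain open: the exact list size for continuous treatments, and the list size without the pre-treatment assumption.

## A Proofs

Throughout, a node counts as its own ancestor and descendant.

### A.1 Lemma 4.1

Work in the MAG over $\mathbf O$, where $X$ and $Y$ are adjacent. By (iv) and (F2), there are two cases.

- If $X\to Y$, then R1 applies to some $(W',\mathbf Z)$. Put $\mathbf S=\mathbf Z\cup\{X\}$. We have $W'\not\perp X\mid\mathbf Z$, since otherwise contraction would give $W'\perp Y\mid\mathbf Z$.
- If $X\leftrightarrow Y$, then the second form of R2 applies to some $(W',\mathbf Z)$. Put $\mathbf S=\mathbf Z$.

In both cases $\mathbf S$ is a separator of $W'$, and some path $\pi$ from $W'$ to $X$ is open given $\mathbf Z$. By (F1), $\pi$ avoids $Y$ and ends with an arrowhead at $X$. Its subpaths are also open given $\mathbf S$.

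If $X\to Y$, let $A_0=X$. If $X\leftrightarrow Y$, consider the nodes $A$ of $\pi$ with three properties: $A$ is an ancestor of $X$, the edge $A\leftrightarrow Y$ is present, and the subpath from $W'$ ends with an arrowhead at $A$. The node $X$ is one of them. Let $A_0$ be the one closest to $W'$.

Write the subpath from $A_0$ to $W'$ as $A_0,A_1,\dots$. Let $i\ge1$ be the least index such that $A_i$ is not adjacent to $Y$. It exists because $W'$ is separable.

*Claim: for $1\le h<i$, the node $A_h$ is a collider on $\pi$ and a parent of $Y$.*

We use induction on $h$. Follow $\pi$ from $W'$ to $A_h$, and then take the edge to $Y$. This path is blocked by $\mathbf S$, necessarily at $A_h$.

Suppose $A_h$ is a non-collider on this path. Then $A_h\in\mathbf Z$, so $A_h$ is a collider on $\pi$. Its edge to $Y$ must therefore be $A_h\to Y$, as claimed.

Suppose instead that $A_h$ is a collider on this path. Then $A_h\leftrightarrow Y$, and $A_h$ is not an ancestor of $\mathbf S$. So it is a non-collider on $\pi$, which forces $A_h\to A_{h-1}$. If $h>1$ or $X\to Y$, then $A_{h-1}\to Y$, which contradicts $A_h\leftrightarrow Y$ in an ancestral graph. If $h=1$ and $X\leftrightarrow Y$, then $A_1$ has the three properties above, which contradicts the choice of $A_0$. This proves the claim.

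Set $W=A_i$. This covariate is separable because the graph is maximal. Let $\mathbf T$ be any separator of $W$. For $h=i-1,\dots,1$ in turn, the path $W,A_{i-1},\dots,A_h,Y$ can be blocked only at its non-collider $A_h$, so $A_h\in\mathbf T$. Hence the path $W,A_{i-1},\dots,A_0,Y$ must be blocked at $A_0$.

If $X\to Y$, this means $X\in\mathbf T$. Otherwise $A_0$ is a collider on that path, so its descendant $X$ is not in $\mathbf T$. ∎

### A.2 Lemma 4.2

Every path to $Y$ from a node other than $B$ passes through $B$. If $B$ is a non-collider on all these paths, then (a) holds.

Otherwise $B\leftrightarrow Y$, and some node $A\ne Y$ has an edge with an arrowhead at $B$. Adjacency gives $A\not\perp B$. A path from $Y$ without colliders has the form $Y\leftrightarrow B\to\cdots$. Thus every variable that is marginally dependent on $Y$ is a descendant of $B$.

Since the graph is ancestral, $A$ is not a descendant of $B$, so $A\perp Y$. Any conditioning set that contains a descendant of $B$ opens the path $A,B,Y$. This gives (b). ∎

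### A.3 Lemma 5.1

Stone [21] proved that nearest-neighbor regression, with a suitable number of neighbors and treatment of ties, is $L^2$-consistent for every distribution of a Euclidean predictor and a bounded response. We fit regressions on half of the sample and take averages over the other half.

This consistently estimates $R_i(\mathbf S)=E[P(Y\le y_i\mid\mathbf S)^2]$, by an estimate in $[0,1]$. We have
$$D(A,\mathbf S)=\sum_i2^{-i}\big(R_i(\mathbf S\cup\{A\})-R_i(\mathbf S)\big),$$
so bounded convergence gives a consistent $\hat D$.

By (iii), $P(X=x\mid\mathbf Z)\ge\eta$ for $x=0,1$. A regression of $Y$ on $(X,\mathbf Z)$ is therefore also $L^2$-consistent under the law of $\mathbf Z$ when $X$ is held at either value. Averaging the difference of the two predictions gives a consistent $\hat\psi(\mathbf Z)$.

For $\mathbf Z=\emptyset$, the rules involve only marginal independences and independences within the two treatment arms. Empirical distribution functions converge uniformly at rate $O_P(N^{-1/2})$. Accept independence of $A$ and $B$ when $\sup|\hat F_{AB}-\hat F_A\hat F_B|\le N^{-1/4}$, in each arm where required. These tests are consistent. ∎

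### A.4 Theorem 5.2

There are finitely many pairs $(A,\mathbf S)$. With probability tending to one, all tests in Step 1 are right, and every pair with $D=0$ has a smaller $\hat D$ than every pair with $D>0$. We work on this event. It has two consequences:

- If $A$ is separable, then $\mathbf S_A$ is a separator of $A$.
- If $A$ is separable and $s_B\le s_A$, then $B$ is separable.

If Step 1 returns an answer, it is correct by (F2). Assume from now on that no rule applies with $\mathbf Z=\emptyset$. In particular, $X\not\perp Y$.

*Case 1: $X$ is separable.* Then $\tau=0$, and we are done if the last answer is `null` by default. Otherwise both conditions of Step 4 hold. So $C_1,\dots,C_{n-1}$ are separable, all their answers are listed, and $C_n\in\mathbf S_{C_i}$ for some $i<n$. Apply Lemma 4.2 with $\mathbf O'=\mathbf O$ and $B=C_n$.

Under (a), the answer $\alpha(C_i)$ is `null` or a set $\mathbf Z$ containing $C_n$. In the latter case weak union gives $X\perp Y\mid\mathbf Z$, so $\psi(\mathbf Z)=0$.

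Under (b), the relation $X\not\perp Y$ implies $A\ne X$ and $X\notin\mathbf S_A$. Thus $A$ is one of $C_1,\dots,C_{n-1}$, and its answer is `null`.

*Case 2: $X$ is not separable.* Take $W$ from Lemma 4.1. If $G$ contains $X\to Y$, then $\mathbf S_W$ contains $X$ and $\mathbf S_W\setminus\{X\}$ is not a separator, so R1 applies. Otherwise $\alpha(W)$ is `null` and $\tau=0$. In both situations $\alpha(W)$ is correct.

Suppose that $\alpha(W)$ is not listed. Then $W\in\{C_{n-1},C_n\}$. Hence $C_1,\dots,C_{n-1}$ are separable and $s_X>s_{C_{n-1}}$. If $W=C_n$, put $\mathbf O'=\mathbf O$. If $W=C_{n-1}$, then the second condition of Step 4 fails, and we put $\mathbf O'=\mathbf O\setminus\{C_n\}$.

Either way $W\in\mathbf O'$, and every covariate in $\mathbf O'$ has a separator within $\mathbf O'$. Apply Lemma 4.2 with $B=X$.

Under (a), $\{X\}$ is a separator of $W$. By Lemma 4.1, the empty set is then not a separator, so R1 applies with $\mathbf Z=\emptyset$. Under (b), R2 applies with $\mathbf Z=\emptyset$. Both contradict our assumption.

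The statement about estimated values follows because the finitely many estimators $\hat\psi(\mathbf Z)$ converge simultaneously. ∎

### A.5 Lemma 6.1

Given $V=v$, the bits are generated by the factorization of $q(v)$, so the observed law is $P_q$. No covariate or latent bit takes $X$ or $Y$ as an argument, which gives (i). The curve is positive and continuous on a compact interval, which gives (iii).

For $j=1$, the treatment is not a parent of $Y$, so $\tau=0$. For $j\ge2$, the intervention $do(X=x)$ gives $Y=L_{Y,(x,W_{j-1})}$. Given $V$, these latent bits are independent of $W_{j-1}$. This yields the formula for $\tau$.

Assume (ii). A directed path with a latent interior joins $V$ to $Y$, so $V$ is in the blanket of $Y$. For $j=1$, local R2 applies with $\mathbf Z=\{V\}$.

For $j\ge2$, take $W=W_j$ and $\mathbf Z=\{V,W_{j-1}\}$. The edges $W_j\to X$ and $W_{j-1}\to Y$ give the remaining blanket conditions. The independence in R1 holds by Def. 6.1. The dependence holds because $W_j\to X\to Y$ is open given $\mathbf Z$. ∎

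### A.6 Lemma 6.2

Let $X$ and $Y$ be independent Bernoulli($\gamma$) bits, with $\gamma>0$ so small that $(1-2\gamma)^2>a_2$. Let $W_1$ be a noisy copy of $X\oplus Y$, and let each later $W_i$ be a noisy copy of $W_{i-1}$, using independent flips. Any values $0<e_1<\dots<e_m<\frac12$ of $e_i=P(W_i\ne X\oplus Y)$ can be obtained in this way. The resulting law lies in $\mathcal P_1$.

The effect adjusted for $W_i$ equals $h(e_i)$, for one continuous function $h$ on $(0,\frac12]$. At $e=\frac12$ the covariate is independent of $(X,Y)$, so $h(\frac12)=0$. In the limit $e\to0$, we have $Y=X$ in the stratum $W_i=0$ and $Y=1-X$ in the stratum $W_i=1$. Therefore
$$h(0+)=P(X=Y)-P(X\ne Y)=(1-2\gamma)^2 .$$

Repeated use of the intermediate value theorem gives $e_1<\dots<e_{k-1}<\frac12$ with $h(e_{j-1})=a_j$ for $2\le j\le k$. Complete this increasing sequence arbitrarily. ∎

### A.7 Lemma 6.3

For a set $T$ of coordinates, put $\chi_T(\omega)=(-1)^{\sum_{i\in T}\omega_i}$, and let $\hat p(T)$ be the mean of $\chi_T$ under $p$. Then $\hat\rho_{\omega,r}(T)=(2r)^{|T|}\chi_T(\omega)$. By Fourier inversion, every law $p$ has a unique representation $p=\sum_\omega\lambda_\omega\rho_{\omega,r}$, given by
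$$\lambda_\omega=2^{-d}\sum_T(2r)^{-|T|}\,\hat p(T)\,\chi_T(\omega).$$
The weights sum to one and are continuous in $(p,r)$.

Let $p\in Q_j(s)$ and $T\neq\emptyset$. Conditioning on the predecessors of the last bit of $T$ shows that $|\hat p(T)|\le2s$. The terms with $T\ne\emptyset$ thus have total absolute value at most $2^d(2r)^{-d}\cdot2s\le1$. The term with $T=\emptyset$ equals one, so all weights are nonnegative. ∎

### A.8 Lemma 6.4

We first record a fact that is also used in A.9.

*Smoothing.* Let $(q,t)$ be a prefix. Consider a curve that equals $q$ on $[0,t]$, and afterwards has finitely many continuous pieces with values in $Q_j(r_j(v))$. It can be changed on a set of arbitrarily small measure into a member of $\operatorname{Ext}_j(q,t)$. To do so, multiply each $\theta_{B,c}(v)-\frac12$, for $v\ge t$, by a continuous $[0,1]$-valued cutoff. The cutoff vanishes at $t$ and at the jumps, and equals one outside small neighborhoods of these points.

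Now let $(q,t)$ be the given prefix. Put $I=[t,\frac{1+t}2]$ and $r=\min_I r_j>0$.

*A faithful law.* Meek [22] proved that almost every parameter choice in a discrete Bayesian network is faithful. Take a positive faithful law for the binary network $G_j-V$. The relations in Def. 6.1 are d-separations in this graph, so the observed marginal lies in $\mathcal P_j$.

Each observed CI relation that is not a d-separation of $G_j-V$ is therefore a nontrivial polynomial condition on the parameters of $\mathcal P_j$. Choose $p^\circ\in Q_j(r)$ that satisfies none of these finitely many conditions.

*The extension.* Continue $q$ by a step curve that takes the value $p^\circ$ and all the values $\rho_{\omega,r}$ on subintervals of $I$, and equals $u$ after $I$. Vary the lengths of the intervals of the $\rho_{\omega,r}$ while keeping their total fixed. By Lemma 6.3, the mean of the curve over $[0,1]$ then ranges over an open set of laws.

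The laws that satisfy some CI relation between two bits form a closed, nowhere dense set. Choose the lengths so that the mean lies outside this set. Smooth the curve so slightly that its mean stays outside and each value is still taken on an interval. Call the result $q'$. Choose $t'\in(\frac{1+t}2,1)$ so close to one that the mean of every $p\in\operatorname{Ext}_j(q',t')$ also stays outside.

*Faithfulness.* Fix such a curve $p$. It suffices to show that two observed nodes $A,B$ that are d-connected given $\mathbf S$ are dependent given $\mathbf S$.

- If $V\notin\mathbf S\cup\{A,B\}$, this follows from the choice of the mean.
- If $A=V$, then $P(B=1\mid\mathbf S,V=v)$ equals $\frac12+r$ on one interval and $\frac12-r$ on another. All laws are positive, so $V\not\perp B\mid\mathbf S$. The case $B=V$ is symmetric.
- If $V\in\mathbf S$, then $A$ and $B$ are d-connected given $\mathbf S\setminus\{V\}$ in $G_j-V$, because $V$ is a root. They are therefore dependent on the interval where $p=p^\circ$.

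Lemma 6.1 completes the proof. ∎

### A.9 Lemma 6.5

For any two curves,
$$|E_p\varphi_N-E_{p'}\varphi_N|\le N\int_0^1\|p(v)-p'(v)\|_{TV}\,dv. \tag{1}$$

*Step 1: a common sample size.* The set $\operatorname{Ext}_j(q,t)$ is nonempty and complete in the supremum norm. By (1), the sets
$$F_s=\{p\in\operatorname{Ext}_j(q,t):\ E_p\varphi_N\ge\beta+1/s\ \text{ for all }N\ge s\},\qquad s=1,2,\dots,$$
are closed. By hypothesis they cover the space. The Baire category theorem shows that some $F_s$ contains a ball, with center $q^*$ say.

The sets $Q_j(r_j(v))$ shrink to $\{u\}$ as $v\to1$. Hence there is $t''\in(t,1)$ such that every member of $\operatorname{Ext}_j(q,t)$ that agrees with $q^*$ on $[0,t'']$ lies in the ball. Put $t'=(1+t'')/2$. Use a cutoff to bring $q^*$ to $u$ on $[t'',t']$, and keep it at $u$ afterwards. This gives a $j$-extension $(q',t')$ with $\operatorname{Ext}_j(q',t')\subseteq F_s$.

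Apply smoothing and (1) for each fixed $N\ge s$. This shows that
$$E_{p}\varphi_N\ge\beta+1/s \tag{2}$$
for every curve $p$ that equals $q'$ on $[0,t']$ and afterwards has finitely many continuous pieces with values in $Q_j(r_j(v))$.

*Step 2: mixtures.* Let $p$ be as in the statement, and fix $N\ge s$. For $t'\le v<1$, write $p(v)=\sum_\omega\lambda_\omega(v)\rho_{\omega,r_j(v)}$. The weights are nonnegative, and they are continuous by Lemma 6.3.

Divide $(t',1]$ into $K$ equal cells. Let $p_K$ be the curve obtained from $p$ by replacing the weights by their averages over each cell. Then $p_K\to p$ in $L^1$ as $K\to\infty$.

For each cell independently, draw $\omega$ according to the averaged weights, and use the law $\rho_{\omega,r_j(v)}$ throughout that cell. Use $q'$ on $[0,t']$. Every realization of this random curve satisfies (2).

Now draw $N$ observations from the random curve, and condition on their values of $V$. Suppose no two of these values share a cell. Then the observations that fall in cells use independent draws of $\omega$, so all the bits have the same conditional law as under $p_K$. Two values share a cell with probability at most $N^2/K$. Therefore
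$$E_{p_K}\varphi_N\ge\beta+1/s-N^2/K .$$
Letting $K\to\infty$ and using (1) gives $E_p\varphi_N\ge\beta+1/s$. This holds for every $N\ge s$. ∎

### A.10 Theorem 6.6

Choose $\delta\in(0,1)$ and $b$ with $2(\varepsilon+\delta)<b<1/(k-1)$. Put $a_1=0$ and $a_j=(k+1-j)b$ for $2\le j\le k$. Take $p^*$ from Lemma 6.2.

Let $(q_0,t_0)$ be a prefix in $\mathcal P_1$ that equals $p^*$ on $[0,1-\delta/2]$. One is obtained by moving the parameters linearly to $\frac12$ after that interval. Since $|\psi_j|\le1$, Lemma 6.1 gives
$$|\tau-a_j|\le\delta \tag{3}$$
in every model $\mathcal M_j(q)$ with $j\le k$ and $q=q_0$ on $[0,t_0]$.

Let $\varphi_{j,N}$ be the probability, given the sample, that $\Lambda_N$ contains a point within $\varepsilon+\delta$ of $a_j$. No point is this close to two of the $a_j$. Hence
$$\sum_{j=1}^k\varphi_{j,N}\le\ell. \tag{4}$$

Suppose the theorem fails, so that the lower limit exceeds $\ell/k$ in every model $\mathcal M_j(q)\in\mathcal C_n$. We construct prefixes $(q_j,t_j)$ for $j=1,\dots,k$.

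The preceding prefix $(q_{j-1},t_{j-1})$ lies in $\mathcal P_j$, because the stages are nested. Extend it by Lemma 6.4. By (3) and our supposition, every curve $p$ in the set $\operatorname{Ext}_j$ of the extended prefix satisfies $\liminf_NE_p\varphi_{j,N}>\ell/k$. Extend once more by Lemma 6.5, with $\beta=\ell/k$, and call the result $(q_j,t_j)$.

Consider the final curve $q_k$, and fix $j\le k$. It agrees with $q_j$ on $[0,t_j]$. For $t_j\le v<1$, its value is either $u$ or a member of $Q_i(r_i(v))$ for some $i>j$. Since $r_i\le r_j^d/2$, Lemma 6.3 gives $q_k(v)\in\Sigma(r_j(v))$.

The conclusion of Lemma 6.5 thus applies to $q_k$ at every stage:
$$\liminf_NE_{q_k}\varphi_{j,N}>\ell/k\qquad(j=1,\dots,k).$$
Summing over $j$ contradicts (4). ∎

### A.11 Theorem 6.7

For $\ell\ge n-1$, both statements follow from Theorem 5.2. Let $\ell<n-1$.

Theorem 6.6 with $k=\ell+1$ gives $\varepsilon^*(n,\ell)\ge1/(2\ell)$. For the converse, let $Y_x\in[0,1]$ be the outcome under $do(X=x)$. Since $Y_x=Y$ on $\{X=x\}$,
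$$E[Y\mathbf 1_{X=x}]\le E[Y_x]\le E[Y\mathbf 1_{X=x}]+P(X\ne x).$$
This gives Manski's bounds [4]: $\tau\in[\mu,\mu+1]$, where $\mu=E[XY]-E[(1-X)Y]-E[X]$.

Estimate $\mu$ by a sample mean $\hat\mu$, and output the points $\hat\mu+(2i-1)/(2\ell)$ for $i=1,\dots,\ell$. This procedure is $\varepsilon$-accurate for every $\varepsilon>1/(2\ell)$.

Theorem 6.6 with $k=n-1$ bounds the probability of success by $\ell/(n-1)$. To attain it, pad the list of Theorem 5.2 to $n-1$ entries and keep $\ell$ of them uniformly at random. ∎

### A.12 Theorem 7.1

**(a)** A *family* is specified by a graph, a choice of its binary nodes, and a positive integer $M$. It consists of all Lipschitz SCMs on that graph with Lipschitz constants at most $M$ and gain at most $1-1/M$, whether faithful or not.

There are countably many families. Their members are simple by the Banach fixed-point theorem. So their laws satisfy every $\sigma$-separation of the graph.

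*The observed laws of a family form a weakly compact set.* By the Arzelà–Ascoli theorem, any sequence of members has a subsequence whose functions $f_i^{(s)},g_i^{(s)}$ converge uniformly to those of a member. Drive all these models by the same noises. We show that their solutions converge almost surely, by induction over the components in topological order.

Consider a component of $[0,1]$-valued variables, with inputs $z^{(s)}\to z$ and solutions $x^{(s)},x$. The contraction property gives
$$\|x^{(s)}-x\|_\infty\le M\,\|f^{(s)}(x,z^{(s)},U)-f(x,z,U)\|_\infty\to0 .$$
For a binary node, the thresholds converge. Its noise is uniform and independent of its parents, so it almost surely differs from the limiting threshold. This proves compactness.

*Each statement $A\perp Y\mid\mathbf S$ has a consistent test.* Let $\mathcal K_1,\mathcal K_2,\dots$ be the sets of observed laws of the families whose graph has this $\sigma$-separation. If the statement holds in the true model, then by (ii) the observed law $P$ lies in some $\mathcal K_r$. If it fails, then $P$ lies in none of them.

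Let $h_1,h_2,\dots$ be the monomials on $[0,1]^{n+2}$. The distance
$$\Delta(P,P')=\sum_i2^{-i}\,\Big|\int h_i\,dP-\int h_i\,dP'\Big|$$
metrizes weak convergence. The empirical law $\hat P_N$ satisfies $E\,\Delta(\hat P_N,P)\le N^{-1/2}$.

Let $\hat r$ be the least $r$ with $\Delta(\hat P_N,\mathcal K_r)\le N^{-1/4}$, and let $\hat r=\infty$ if there is none. Accept the statement when $\hat D(A,\mathbf S)<1/\hat r$.

If the statement holds, then $\hat r$ is bounded with probability tending to one, while $\hat D\to0$. If it fails, compactness gives $\hat r\to\infty$ in probability, while $\hat D$ has a positive limit. So the test is consistent.

Use these tests to check all instances of R1. Output $\hat\psi(\mathbf Z)$ for an accepted instance, and output $0$ if there is none. By (iv) and (F2), this estimator is consistent.

**(b)** The upper bounds hold on any subclass of $\mathcal C_n$. It remains to realize each model $\mathcal M_j(q)\in\mathcal C_n$ within the restricted class.

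Let $\theta:[0,1]\to(0,1)$ be one of its parameter functions, extended continuously to $\mathbb R$. Every closed subset of $\mathbb R^2$ is the zero set of a nonnegative $C^\infty$ function [23, Theorem 2.29]. Composing with $x\mapsto x/(1+x)$ makes this function at most one. Choose such functions $w_+$ and $w_-$ with zero sets $\{h\le\theta(v)\}$ and $\{h\ge\theta(v)\}$, respectively. Define
$$F(v,h)=h-\int_0^hw_+(v,s)\,ds+\int_h^1w_-(v,s)\,ds .$$

The function $F$ is $C^\infty$ and satisfies $F(v,\theta(v))=\theta(v)$. Its derivative $\partial_hF=1-w_+-w_-$ lies in $[0,1]$, and it equals one only at $h=\theta(v)$. Hence $F(v,\cdot)$ maps $[0,1]$ into itself and has the unique fixed point $\theta(v)$.

Introduce two latent variables with equations
$$H=H',\qquad H'=F(V,H).$$
Exactly one equation of $\mathcal M_j(q)$ uses this parameter. Let it use $H$ in place of $\theta(V)$. Do this for every parameter.

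The new SCM is simple, since its only cycles are these pairs and each has a unique solution. Its gain is one. Every $g_i$ is now a polynomial in its arguments, and $V$ equals its own noise. So all the functions are smooth. Since $H=\theta(V)$, the observed law and the effect are unchanged, and (i) and (iii) still hold.

In any acyclification, each added pair has $V$ as its only outside parent and has a single outside child. Marginalizing the pair restores the edge from $V$ to that child. Hence the $\sigma$-separations among $\mathbf O$ are those of $G_j$, and (ii) and (iv) are preserved. Theorem 6.6 therefore holds in the restricted class, and so does Theorem 6.7. ∎
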